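\documentclass[10pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem*{notation}{Notation}
\newtheorem{definition}{Definition}
\newtheorem{assump}{Assumption}

\begin{document}
\title[The sharp H\"older threshold in games with controlled jumps]{$\varepsilon$-Nash equilibrium in one-dimensional mean-field games with controlled jumps and non-degenerate noise:\\ the sharp H\"older threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
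We study a symmetric $n$-player game with real-valued states, controlled drift and jump sizes, and uncontrolled volatility. The coefficients are bounded, and coefficients and costs are Lipschitz, the empirical measure being measured in the $p$-Wasserstein distance, $1\le p\le2$. For $p=2$, Benazzoli, Campi and Di Persio showed that a Lipschitz feedback solving the mean-field game is an approximate Nash equilibrium, with a rate. When the volatility is uniformly non-degenerate, we prove that H\"older continuity of any order $\theta>1/3$ is enough, with the same rate. The threshold is exact: we construct a $1/3$-H\"older solution for which the gain from deviating does not vanish. For $1<p\le2$ the exact threshold is $(p-1)/(p+1)$. For $p=1$, still with non-degenerate volatility, every Borel solution works, with rate $n^{-1/2}$ if the initial law has a moment of order greater than two.
\end{abstract}

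\maketitle

\section{Introduction}
This paper deals with symmetric stochastic differential games in which the players control the size of their jumps and interact through their empirical distribution. Our aim is to determine how regular a Markovian solution of the limiting game has to be, on the H\"older scale, to be an approximate Nash equilibrium for finitely many players.

Mean-field games (MFGs) go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}. One of their main uses is to produce simple strategies for large games: one solves the limit problem and lets every player apply the resulting feedback to her own state. The classical justification of this recipe, see \cite{HMC,CD13,CDbook}, drives the $n$-player system and its limit by the same noise, and it needs a Lipschitz feedback.

In the game studied here, Player $i$ chooses a control $\gamma^i$, her state follows
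\begin{equation}\label{eq:X}
dX^i_t=b(t,X^i_t,\mu^n_t,\gamma^i_t)\,dt+\sigma(t,X^i_t)\,dW^i_t+\beta(t,X^i_{t-},\mu^n_{t-},\gamma^i_t)\,d\widetilde N^i_t,\qquad X^i_0=\xi^i,
\end{equation}
and she minimizes
\begin{equation}\label{eq:Jn}
J^{i,n}=\E\Big[\int_0^Tf(t,X^i_t,\mu^n_t,\gamma^i_t)\,dt+g(X^i_T,\mu^n_T)\Big].
\end{equation}
The states are real-valued, $\mu^n_t=\frac1n\sum_i\delta_{X^i_t}$, the $W^i$ are Brownian motions and the $\widetilde N^i$ are compensated Poisson processes. In the associated MFG, $\mu^n$ is replaced by a deterministic flow, which must be the flow of laws of the optimal state.

The closest earlier result is due to Benazzoli, Campi and Di Persio \cite[Theorem 3.1]{BCDP}. They take $b=b(t,x,\mu)$ and $\beta=\beta(\mu,a)$, Lipschitz for the Wasserstein distance $\cW_2$, and assume that the MFG has a solution $\hat\gamma(t,x)$ which is Lipschitz in $x$. They conclude that the profile $(\hat\gamma(t,X^i_{t-}))_{i\le n}$ is an $\varepsilon_n$-Nash equilibrium, with $\varepsilon_n=O(n^{-1/4})$ if the initial law has more than four moments. The Lipschitz hypothesis is restrictive, as the existence theory of \cite{BCDP2} yields only measurable feedbacks.

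We replace this hypothesis by the exact H\"older condition. Suppose that the coefficients are bounded, that the data are Lipschitz with respect to $\cW_p$ for some $p\in[1,2]$, that the initial law has a moment of order $q>p$ with $q\ne2p$, and that $\sigma$ is uniformly non-degenerate. Put
\begin{equation}\label{eq:rate}
\theta_p=\frac{p-1}{p+1},\qquad r_n=n^{-\frac1{2p}}+n^{-\frac{q-p}{pq}}.
\end{equation}
\begin{itemize}
\item If $p>1$ and $\hat\gamma$ is $\theta$-H\"older in $x$ with $\theta>\theta_p$, the profile is an $O(r_n)$-Nash equilibrium (Theorem~\ref{thm:main}). For $p=2$ the exponent $1$ is thus lowered to any $\theta>1/3$, with no loss in the rate.
\item If $p=1$, the same holds for every Borel $\hat\gamma$, and $r_n=O(n^{-1/2})$ when $q>2$.
\item For each $p\in(1,2]$ there is a game with $\sigma=1$ and a $\theta_p$-H\"older solution in which a deviating player gains at least $1$ for all large $n$ (Theorem~\ref{thm:sharp}).
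\end{itemize}
Open-loop and closed-loop deviations are both covered. Without non-degeneracy no exponent $\theta<1$ suffices, and the power of $n$ in $r_n$ cannot be improved (Remarks~\ref{r:deg} and~\ref{r:rate}).

The value $\theta_p$ has the following heuristic explanation. Consider the players who jump $k$ times during a short time $\tau$. A small push sends a flux of them, proportional to $\tau^k$, across a given point. A $\theta$-H\"older jump size can thin out the density at that point to about $\tau^{k(1+1/\theta)/2}$. The effect on $\cW_p^p$ is $(\text{flux})^p/(\text{density})^{p-1}$, and the powers of $\tau^k$ balance exactly at $\theta=\theta_p$.

We end with some comments on related work. When only the drift is controlled and the noise is non-degenerate, irregular feedbacks can be treated by Girsanov's theorem; see \cite{CL,CF,La18,La20}. That tool is not available here, since different jump sizes give mutually singular laws on the paths that jump. For jump dynamics, \cite{KLY} obtains the rate $1/n$ under smoothness assumptions, and \cite{CeF} obtains $n^{-1/2}$ for finitely many states. The recent paper \cite{DT} strengthens the sense in which the gain from deviating vanishes, for static games and open-loop diffusion games. Propagation of chaos with jumps is proved for Lipschitz coefficients in \cite{Gra,Cav} and for certain H\"older coefficients in \cite{WRM}, while \cite{BNP} gives non-uniqueness for McKean--Vlasov equations with a degenerate H\"older volatility. We know of no earlier result identifying a threshold for the jump size under non-degenerate noise. Our final comparison of costs follows \cite{BCDP}. The estimates leading to it are different. They use Gaussian bounds \cite{MPZ}, the Bismut--Elworthy--Li formula \cite{EL}, the one-dimensional isoperimetric constant of \cite{BH}, and a backward quantile coupling in the spirit of Lindeberg's replacement method.

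Section~\ref{s:game} introduces the two games and the assumptions on the data. Section~\ref{s:nash} states the two theorems and proves the positive one. Section~\ref{s:sharp} contains the counterexample.

\section{The symmetric $n$-player game and its mean-field limit}\label{s:game}

Here we define the games, list the hypotheses on the data and record two standard estimates.

\subsection{The $n$-player game $G_n$.}
A \emph{basis} is a filtered probability space $(\Omega,\cF,(\cF_t),P)$, satisfying the usual conditions, which carries the following objects: i.i.d.\ $\cF_0$-measurable variables $\xi^i$ with law $\chi$, and independent Brownian motions $W^i$ and Poisson processes $N^i$ with intensity $\lambda(t)$, whose increments after any time $s$ are jointly independent of $\cF_s$. We write $d\widetilde N^i_t=dN^i_t-\lambda(t)dt$. The action set $A$ is a compact convex subset of a Euclidean space, and an \emph{admissible control} is an $A$-valued predictable process. The game $G_n$, $n\ge2$, has dynamics \eqref{eq:X} and costs \eqref{eq:Jn}.

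Given a Borel map $\hat\gamma:[0,T]\times\R\to A$, let $\hat X$ solve \eqref{eq:X} with $\gamma^i_t=\hat\gamma(t,\hat X^i_{t-})$ for every $i$. We call this the \emph{feedback profile}, and denote its empirical measure by $\hat\mu^n$ and its costs by $\hat J^{i,n}$.

\begin{definition}
A \emph{deviation} of Player $i$ is a solution $X$ of \eqref{eq:X}, on any basis, in which $\gamma^i$ is an arbitrary admissible control and either
\begin{itemize}
\item $\gamma^l_t=\hat\gamma(t,\hat X^l_{t-})$ for all $l\ne i$ (\emph{open-loop} deviation), or
\item $\gamma^l_t=\hat\gamma(t,X^l_{t-})$ for all $l\ne i$ (\emph{closed-loop} deviation).
\end{itemize}
The feedback profile is an \emph{$\varepsilon$-Nash equilibrium} if $J^{i,n}\ge\hat J^{i,n}-\varepsilon$ for every $i$ and every deviation of Player $i$ of either kind.
\end{definition}

\subsection{The mean-field game $G_\infty$ and the assumptions on the data.}
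For a flow $(\hat\mu_t)$ in the set $\cP_p(\R)$ of laws with a finite $p$-th moment, and an admissible control $\eta$, let
\begin{gather}
dY_t=b(t,Y_t,\hat\mu_t,\eta_t)\,dt+\sigma(t,Y_t)\,dW_t+\beta(t,Y_{t-},\hat\mu_{t-},\eta_t)\,d\widetilde N_t,\qquad Y_0=\xi\sim\chi,\label{eq:Y}\\
J(\eta)=\E\Big[\int_0^Tf(t,Y_t,\hat\mu_t,\eta_t)\,dt+g(Y_T,\hat\mu_T)\Big].\notag
\end{gather}
A Borel map $\hat\gamma$ is a \emph{Markovian solution} of $G_\infty$ if there are a flow $\hat\mu$ and a solution $\hat Y$ of \eqref{eq:Y} with $\eta_t=\hat\gamma(t,\hat Y_{t-})$ such that $\hat Y_t$ has law $\hat\mu_t$ for all $t$, and its cost $\hat J$ satisfies $\hat J\le J(\eta)$ for every admissible $\eta$ on every basis. Thus, as in \cite{BCDP,BCDP2}, the competing controls need not be adapted to the player's own noise only.

\begin{assump}\label{a:data}
Fix $p\in[1,2]$. All data are Borel, and for some constants $L,M$:
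\begin{enumerate}
\item $\chi$ has a finite moment of order $q>p$, with $q\ne2p$;
\item $b,\sigma,\beta,f,g$ are $L$-Lipschitz in those of the variables $(x,\mu,a)$ on which they depend, uniformly in $t$, where $\cP_p(\R)$ carries the distance $\cW_p$;
\item $|b|,|\sigma|,|\beta|,\lambda$ and $|f(\cdot,0,\delta_0,\cdot)|$ are bounded by $M$.
\end{enumerate}
\end{assump}

For $p=2$ this is the setting of \cite{BCDP}, with more general $b$ and $\beta$. Regularity of $f$ in the action is not listed there, but some is needed for the theorem of that paper too; see Remark~\ref{r:deg}. For given control processes, \eqref{eq:X} and \eqref{eq:Y} have Lipschitz coefficients and hence unique solutions.

\subsection{$L^p$-estimates for the states and the empirical measure.}
Since the coefficients are bounded, the Burkholder--Davis--Gundy inequality shows that any state process $X$ as in \eqref{eq:X} or \eqref{eq:Y} satisfies
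\begin{equation}\label{eq:mom}
\E\sup_{t\le T}|X_t-X_0|^r\le C_r\quad(r\ge1),\qquad \E\sup_{t\le T}|X_t|^q\le C,
\end{equation}
uniformly in $n$ and in the controls. Likewise $\E|\hat Y_t-\hat Y_s|^2\le C|t-s|$, so $t\mapsto\hat\mu_t$ is continuous for $\cW_p$.

\begin{lemma}\label{l:stab}
Let Assumption~\ref{a:data} hold.
\begin{enumerate}
\item If $X,X'$ solve \eqref{eq:Y} with the same initial value, noise and control, but with adapted c\`adl\`ag flows $\nu,\nu'$ in place of $\hat\mu$, then $\E|X_t-X'_t|^p\le C\int_0^t\E\,\cW_p^p(\nu_s,\nu'_s)\,ds$.
\item For every open-loop deviation, $\sup_t\E\,\cW_p^p(\mu^n_t,\hat\mu^n_t)\le C/n$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\iota>0$ the function $\psi(z)=(z^2+\iota^2)^{p/2}$ satisfies $|\psi'|\le2\psi^{1-1/p}$, $z^2|\psi''(z)|\le2\psi(z)$ and $\psi(z+y)\le2(\psi(z)+|y|^p)$. It\^o's formula and Young's inequality therefore give
\[
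\E\psi(X_t-X'_t)\le\iota^p+C\int_0^t\E\big[\psi(X_s-X'_s)+\cW_p^p(\nu_s,\nu'_s)\big]ds .
\]
Gronwall's lemma and $\iota\to0$ prove (1). For (2), use $\cW_p^p(\mu^n_t,\hat\mu^n_t)\le\frac1n\sum_i|X^i_t-\hat X^i_t|^p$. Bound the term of the deviating player by \eqref{eq:mom} and the others by (1), and apply Gronwall's lemma.
\end{proof}

\section{Markovian $\varepsilon$-Nash equilibrium for irregular feedbacks}\label{s:nash}

Our main result requires the following hypothesis on the limit game.

\begin{assump}\label{a:fb}
The game $G_\infty$ has a Markovian solution $\hat\gamma$, and one of the following holds.
\begin{enumerate}
\item[(a)] $\hat\gamma(t,\cdot)$ is $L$-Lipschitz for all $t$.
\item[(b)] $p>1$, $\sigma^2\ge1/M$, and for some $\theta\in(\theta_p,1]$ we have $|\hat\gamma(t,x)-\hat\gamma(t,y)|\le L|x-y|^\theta$ for all $t,x,y$.
\item[(c)] $p=1$ and $\sigma^2\ge1/M$.
\end{enumerate}
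\end{assump}

The feedback profile then has a unique strong solution. In case (a) this is classical. In cases (b) and (c) one solves the system from one jump to the next, using that an SDE with bounded Borel drift and bounded, Lipschitz, uniformly elliptic diffusion matrix is strongly well posed \cite[Theorem 1.1]{XXZZ}.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a:data} and~\ref{a:fb}, the feedback profile is a $Cr_n$-Nash equilibrium of $G_n$ for every $n\ge2$, with $r_n$ as in \eqref{eq:rate}. The constant $C$ depends only on $T,L,M,p,q$, the diameter of $A$, the $q$-th moment of $\chi$ and, in case (b), on $\theta$.
\end{theorem}

\begin{theorem}\label{thm:sharp}
Let $p\in(1,2]$. There are data satisfying Assumption~\ref{a:data}, with $\sigma=1$, $\beta=a$, $b=b(t,\mu)$, constant $\lambda$ and a two-point law $\chi$, and a time-independent $\theta_p$-H\"older Markovian solution $\hat\gamma$ of $G_\infty$, with the following property. For all large $n$, Player $1$ lowers her cost by at least $1$ by switching to a constant control, in the open-loop sense as well as in the closed-loop sense.
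\end{theorem}

\begin{remark}
Case (a) with $p=2$ recovers \cite[Theorem 3.1]{BCDP}. The rate is $n^{-\alpha/2}$ with $\alpha=\min\{\frac12,\frac{q-2}q\}$, which is the exponent obtained in the proof given there. Cases (b) and (c) are the new ones. The range $\theta>1/3$ contains the natural exponent $1/2$: if $\hat\gamma(t,x)$ minimizes a function that is uniformly Lipschitz in $x$ and uniformly strongly convex in $a$, then adding the two optimality inequalities gives $|\hat\gamma(t,x)-\hat\gamma(t,y)|^2\le C|x-y|$.
\end{remark}

The rest of this section proves Theorem~\ref{thm:main}. By symmetry we only let Player $1$ deviate.

\begin{notation}
In case (a) let $\gamma_j=\hat\gamma$. Otherwise let $\gamma_j(t,\cdot)$ be the convolution of $\hat\gamma(t,\cdot)$ with a smooth probability density supported in $[-1/j,1/j]$, obtained by rescaling a fixed one. Then $\gamma_j$ is $A$-valued and Lipschitz in $x$, and $\gamma_j(t,x)\to\hat\gamma(t,x)$ for every $t$ and a.e.\ $x$. In case (b) it has the same H\"older bound as $\hat\gamma$. Put
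\[
G(t,x)=\beta(t,x,\hat\mu_t,\gamma_j(t,x)),\qquad B(t,x)=b(t,x,\hat\mu_t,\gamma_j(t,x))-\lambda(t)G(t,x).
\]
Let $P_{s,t}$ be the transition kernel of
\begin{equation}\label{eq:Z}
dZ_t=B(t,Z_t)\,dt+\sigma(t,Z_t)\,dW_t+G(t,Z_{t-})\,dN_t,
\end{equation}
and $Q_{s,t}$ that of the same equation without its last term. Set $\nu^j_t=\chi P_{0,t}$. The constants $c,C>0$ never depend on $j$, on $n$ or on the deviation.
\end{notation}

We use the singular Gronwall lemma \cite[Lemma 7.1.1]{Hen} in this form: if $a\ge0$ is bounded and $a(t)\le Kt^{-\zeta'}+C\int_0^t(t-s)^{-\zeta}a(s)ds$ on $(0,T]$, with $\zeta,\zeta'\in[0,1)$, then $a(t)\le C'Kt^{-\zeta'}$, where $C'$ depends only on $C,T,\zeta,\zeta'$.

\subsection{The motion between two jumps.}
In this subsection $\sigma^2\ge1/M$, $0\le s<t\le T$ and $\tau=t-s$. By \cite[Theorem 1.2]{MPZ}, which allows any bounded Borel drift, $Q_{s,t}(x,\cdot)$ has a density $\rho_{s,t}(x,\cdot)$ with
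\begin{equation}\label{eq:gauss}
C^{-1}\tau^{-1/2}e^{-C|x-y|^2/\tau}\le\rho_{s,t}(x,y)\le C\tau^{-1/2}e^{-|x-y|^2/(C\tau)},
\end{equation}
where $C$ depends on the drift only through its supremum norm. The next gradient bound is of a known type. We prove it to show that its constant is uniform in $j$.

\begin{lemma}\label{l:grad}
For $r>1$ and bounded Borel $\varphi$, the function $Q_{s,t}\varphi$ is Lipschitz, and wherever it is differentiable
\[
|(Q_{s,t}\varphi)'|\le C_r\,\tau^{-1/2}(Q_{s,t}|\varphi|^r)^{1/r}.
\]
\end{lemma}
\begin{proof}
Suppose first that $B,\sigma,\varphi$ are smooth in $x$ with bounded derivatives. Let $Q^0$ be the kernel with zero drift. For $Q^0$ the bound follows from the Bismut--Elworthy--Li formula \cite{EL}
\[
(Q^0_{s,t}\varphi)'(x)=\E\Big[\varphi(Z_t)\,\frac1\tau\int_s^t\frac{\partial_xZ_v}{\sigma(v,Z_v)}\,dW_v\Big]
\]
and H\"older's inequality, because $\partial_xZ$ is a stochastic exponential with integrand bounded by $L$. The function $u_s=Q_{s,t}\varphi$ satisfies Duhamel's formula $u_s=Q^0_{s,t}\varphi+\int_s^tQ^0_{s,v}(B(v,\cdot)u_v')\,dv$. For $\iota>0$ let $a(s)=\sup_x|u'_s|/(\iota+Q^0_{s,t}|\varphi|^r)^{1/r}$. Since $Q^0_{s,v}Q^0_{v,t}=Q^0_{s,t}$, we get
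\[
a(s)\le C(t-s)^{-1/2}+C\int_s^t(v-s)^{-1/2}a(v)\,dv,
\]
so $a(s)\le C\tau^{-1/2}$ uniformly in $\iota$. Girsanov's theorem and H\"older's inequality give $Q^0_{s,t}|\varphi|^r\le C(Q_{s,t}|\varphi|^{r^2})^{1/r}$. As $r>1$ is arbitrary, for $x<x'$ we obtain
\[
|Q_{s,t}\varphi(x')-Q_{s,t}\varphi(x)|\le C_r\tau^{-1/2}\int_x^{x'}(Q_{s,t}|\varphi|^r(z))^{1/r}dz .
\]
This inequality extends to Lipschitz $B,\sigma$ by mollification. It is preserved by bounded pointwise limits in $\varphi$, so it holds for all bounded Borel $\varphi$. In particular its integrand is continuous, and the lemma follows.
\end{proof}

For a law $\nu$ on $\R$ set $\bar F_\nu(y)=\min\{\nu((-\infty,y)),\nu((y,\infty))\}$. If $\nu$ has a density $\rho$, let $S(\nu)\in(0,\infty]$ be the least constant such that $\bar F_\nu\le S(\nu)\rho$ a.e. This is the inverse of the isoperimetric constant of $\nu$ \cite{BH}.

\begin{lemma}\label{l:iso}
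We have $S(\delta_xQ_{s,t})\le C\sqrt\tau$. If $S(\nu)<\infty$ and $\Phi:\R\to\R$ is continuous with $|\Phi(x)-\Phi(x')|\le\sqrt\tau$ whenever $|x-x'|\le\ell$, then
\[
S\big((\nu\circ\Phi^{-1})Q_{s,t}\big)\le C\sqrt\tau\,(1+S(\nu)/\ell).
\]
\end{lemma}
\begin{proof}
Start the diffusion $Z$ at time $s$ from a law $\nu'$, and let $\rho$ be the density of $Z_t$. Let $H_y$ be the hitting time of $y$. The strong Markov property at $H_y$, the lower bound in \eqref{eq:gauss} and Fatou's lemma give
\[
\liminf_{\iota\to0}(2\iota)^{-1}P(|Z_t-y|\le\iota)\ge c\tau^{-1/2}P(H_y<t).
\]
Hence $P(H_y<t)\le C\sqrt\tau\rho(y)$ a.e. By continuity of paths, $P(Z_t>y)\le P(Z_s>y)+P(H_y<t)$, and likewise for $\{Z_t<y\}$. Together with a direct use of \eqref{eq:gauss}, this gives for a.e.\ $y$
\begin{equation}\label{eq:cross}
\bar F_{\nu'Q_{s,t}}(y)\le\bar F_{\nu'}(y)+C\sqrt\tau\rho(y),\qquad \nu'([y-\sqrt\tau,y+\sqrt\tau])\le C\sqrt\tau\rho(y).
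\end{equation}
Since $\bar F_{\delta_x}=0$, the first claim follows. For the second, write $S=S(\nu)$ and $\nu'=\nu\circ\Phi^{-1}$. By \eqref{eq:cross} it suffices to show that
\begin{equation}\label{eq:coarse}
\bar F_{\nu'}(y)\le(1+S/\ell)\,\nu'([y-\sqrt\tau,y+\sqrt\tau]).
\end{equation}
Let $z$ be a median of $\nu$. On $[z,\infty)$ we have $\bar F_\nu'\le-\bar F_\nu/S$ a.e., so for $x\ge z$
\[
\nu((x,\infty))\le(1-e^{-\ell/S})^{-1}\nu((x,x+\ell))\le(1+S/\ell)\,\nu((x,x+\ell)).
\]
The symmetric bound holds for $x\le z$. Suppose $\Phi(z)\le y$. Let $x_-\le z\le x_+$ be the nearest points on each side of $z$ at which $\Phi=y$, with value $\mp\infty$ respectively if there is none. By continuity, $\{\Phi>y\}\subset(-\infty,x_-)\cup(x_+,\infty)$. The intervals $(x_--\ell,x_-)$ and $(x_+,x_++\ell)$ are disjoint, and $\Phi$ maps them into $[y-\sqrt\tau,y+\sqrt\tau]$. This proves \eqref{eq:coarse}. If $\Phi(z)>y$, argue in the same way with $\{\Phi<y\}$.
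\end{proof}

\subsection{Lipschitz continuity of the transition kernel.}
The threshold $\theta_p$ enters the proof only through the next result.

\begin{proposition}\label{p:kernel}
There is $\zeta\in[1/2,1)$, independent of $j$, such that for $s<t$ and $x,x'\in\R$
\begin{equation}\label{eq:kernel}
\cW_p^p\big(P_{s,t}(x,\cdot),P_{s,t}(x',\cdot)\big)\le C(t-s)^{-\zeta}|x-x'|^p .
\end{equation}
In cases (b) and (c), moreover, $P_{s,t}\varphi$ is $C(t-s)^{-1/2}$-Lipschitz for every Borel $\varphi$ with $|\varphi|\le1$.
\end{proposition}
\begin{proof}
In case (a) the coefficients of \eqref{eq:Z} are uniformly Lipschitz, and \eqref{eq:kernel} is the usual $L^2$-estimate. Consider cases (b) and (c). Condition on the jump times $s=t_0<t_1<\dots<t_k<t_{k+1}=t$, and put $\tau_l=t_{l+1}-t_l$ and $\Phi_l(x)=x+G(t_l,x)$. The conditional law $\Pi(x)$ of $Z_t$, given $Z_s=x$, is obtained by applying $Q_{t_0,t_1},\Phi_1,Q_{t_1,t_2},\dots,\Phi_k,Q_{t_k,t_{k+1}}$ in turn. By Lemma~\ref{l:grad} on the first interval, $x\mapsto\int\varphi\,d\Pi(x)$ is $C\tau_0^{-1/2}$-Lipschitz when $|\varphi|\le1$. Since $\E\tau_0^{-1/2}\le C(t-s)^{-1/2}$, the last assertion follows.

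Let $F(x,\cdot)$ and $\rho(x,\cdot)>0$ be the distribution function and the density of $\Pi(x)$, and let $\bar F=\min\{F,1-F\}$. In case (b) set
\[
\kappa=\frac{(p-1)(1-\theta)}{2\theta}.
\]
The condition $\theta>\theta_p$ says exactly that $\kappa<1$. Fix $\alpha\in(0,1/4)$ with $\kappa+\alpha<1$. In case (c) set $\kappa=\alpha=0$, and omit all factors with exponent $\alpha$ or $p-1$ below.

\emph{Step 1: a lower bound for the density, in case (b).} We have $|\Phi_l(x)-\Phi_l(x')|\le C(|x-x'|+|x-x'|^\theta)$, so Lemma~\ref{l:iso} applies on $[t_l,t_{l+1}]$ with $\ell=c\tau_l^{1/(2\theta)}$. Let $S_l$ be the constant $S$ of the conditional law of $Z_{t_{l+1}-}$. Then $S_0\le C\sqrt{\tau_0}$ and $1+S_l\le C(1+S_{l-1})\tau_l^{-(1-\theta)/(2\theta)}$. Therefore
\begin{equation}\label{eq:S}
\bar F\le S_k\,\rho,\qquad S_k^{p-1}\le C^{k+1}\prod_{l=1}^k\tau_l^{-\kappa}.
\end{equation}

\emph{Step 2: an upper bound for the flux.} We can write $F(\cdot,y)=Q_{t_0,t_1}\psi_y$ with $0\le\psi_y\le1$. Lemma~\ref{l:grad}, applied to $\psi_y$ and to $1-\psi_y$, gives $|\partial_xF|\le C_r\tau_0^{-1/2}\bar F^{1/r}$ a.e., for any $r>1$.

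In case (b) with $k\ge1$ there is a second bound. Here $\psi_y=(Q_{t_1,t_2}\tilde\psi_y)\circ\Phi_1$ with $0\le\tilde\psi_y\le1$, so $|\psi_y(z)-\psi_y(x)|\le C\tau_1^{-1/2}(|z-x|+|z-x|^\theta)$. Lemma~\ref{l:grad} with $r=2$, applied to $\psi_y-\psi_y(x)$, gives $|\partial_xF|\le C\tau_0^{-1/2}(\tau_0^\theta/\tau_1)^{1/2}$. We take the geometric mean of the two bounds with weights $1-\alpha$ and $\alpha$, choosing $(1-\alpha)/r=3/4$. In the remaining cases we use the first bound with $r=4/3$. This yields
\begin{equation}\label{eq:flux}
|\partial_xF|\le CH\bar F^{3/4},\qquad H=\begin{cases}\tau_0^{-1/2},&k=0,\\ \tau_0^{-1/2}(\tau_0^\theta/\tau_1)^{\alpha/2},&k\ge1.\end{cases}
\end{equation}

\emph{Step 3: transport.} For $x<x'$,
\[
\cW_p(\Pi(x),\Pi(x'))\le\int_x^{x'}\Big(\int_\R|\partial_xF(z,y)|^p\rho(z,y)^{1-p}\,dy\Big)^{1/p}dz .
\]
For $p=1$ this holds because $\cW_1$ is the $L^1$-distance between distribution functions. For $p>1$, the weakly continuous curve $z\mapsto\Pi(z)$ solves the continuity equation with velocity $-\partial_xF/\rho$, and the $\cW_p$-speed of such a curve is at most the $L^p(\Pi(z))$-norm of the velocity \cite[Theorem 8.3.1]{AGS}.

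By \eqref{eq:S} and \eqref{eq:flux}, the inner integrand is at most $CH^pS_k^{p-1}\bar F^{1-p/4}\le CH^pS_k^{p-1}\bar F^{1/2}$. The fourth moment of $\Pi(z)$ about $z$ is at most $C(1+k)^4$, so $\int\bar F(z,y)^{1/2}dy\le C(1+k)$ by Markov's inequality. Hence $\cW_p^p(\Pi(x),\Pi(x'))/|x-x'|^p$ is at most $C(t-s)^{-1/2}$ for $k=0$, and for $k\ge1$ it is at most
\[
C^k\tau_0^{a_0-1}\prod_{l=1}^k\tau_l^{a-1},\qquad a_0=1-\frac p2+\frac{p\theta\alpha}2>0,\quad a=1-\kappa-\alpha>0 .
\]

\emph{Step 4: averaging over the jump times.} The function $\cW_p^p$ is jointly convex under mixtures. On the event of $k$ jumps, the jump times have density at most $M^k$. Dirichlet's integral then bounds the left side of \eqref{eq:kernel} by $|x-x'|^p$ times
\[
C(t-s)^{-1/2}+\sum_{k\ge1}C^k\,\frac{\Gamma(a_0)\Gamma(a)^k}{\Gamma(a_0+ka)}\,(t-s)^{a_0+ka-1}.
\]
The series converges and is at most $C(t-s)^{a_0-1}$. Take $\zeta=\max\{1/2,1-a_0\}$.
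\end{proof}

\subsection{Comparison with independent players.}
Estimate \eqref{eq:kernel} concerns laws only and provides no adapted coupling. The next result nevertheless extracts from it a comparison with an i.i.d.\ sample. Let $\mathcal T$ consist of all $1$-Lipschitz functions and, in cases (b) and (c), also of all continuous functions bounded by $1$.

\begin{proposition}\label{p:transfer}
Let finitely many processes $X^i$ satisfy
\[
dX^i_s=(B(s,X^i_s)+u^i_s)\,ds+\sigma(s,X^i_s)\,dW^i_s+(G(s,X^i_{s-})+v^i_s)\,dN^i_s,\qquad X^i_0=\xi^i,
\]
where $u^i,v^i,e^i$ are bounded and predictable with $|u^i|+|v^i|\le e^i$. Fix $t\in(0,T]$ and $\iota>0$. On an extension of the probability space there are i.i.d.\ variables $U^i$ with law $\nu^j_t$ such that
\begin{equation}\label{eq:tr1}
\E|X^i_t-U^i|^p\le\iota+C\int_0^t(t-s)^{-\zeta}\,\E\big[(1+N^i_s)^2(e^i_s)^p\big]ds .
\end{equation}
Furthermore, for $\varphi\in\mathcal T$,
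\begin{equation}\label{eq:tr2}
\Big|\E\varphi(X^i_t)-\int\varphi\,d\nu^j_t\Big|\le C\int_0^t(t-s)^{-\zeta}\,\E e^i_s\,ds .
\end{equation}
\end{proposition}
\begin{proof}
\emph{Step 1: moving the perturbations to a grid.} Let $h=t/K$ and $s_k=kh$, and put
\[
z^i_k=\int_{s_{k-1}}^{s_k}u^i_s\,ds+\int_{(s_{k-1},s_k]}v^i_s\,dN^i_s .
\]
Let $X^{i,h}$ start at $\xi^i$, follow \eqref{eq:Z} with noise $(W^i,N^i)$, and in addition be shifted by $z^i_k$ at time $s_k$ for $1\le k<K$. At every time, the accumulated shifts differ from $\int u^ids+\int v^idN^i$ by $O(\sqrt h)$ in $L^2$. For fixed $j$ the coefficients are Lipschitz, so Gronwall's lemma gives $\E|X^{i,h}_t-X^i_t|^2\to0$ as $h\to0$.

Denote by $y^i_k$ and $x^i_k=y^i_k+z^i_k$ the values of $X^{i,h}$ at $s_k$ before and after the shift. Put $x^i_0=\xi^i$ and $y^i_K=X^{i,h}_t$. Given $\cF_{s_k}$, the vector $(y^i_{k+1})_i$ has law $\bigotimes_iP_{s_k,s_{k+1}}(x^i_k,\cdot)$. We shall use that $t-s_k\ge(t-s)/2$ for $s\in[s_{k-1},s_k]$ and $k<K$.

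Telescoping gives
\[
\E\varphi(X^{i,h}_t)-\int\varphi\,d\nu^j_t=\sum_{k=1}^{K-1}\E\big[P_{s_k,t}\varphi(x^i_k)-P_{s_k,t}\varphi(y^i_k)\big].
\]
By Proposition~\ref{p:kernel}, for $\varphi\in\mathcal T$ the $k$-th term is at most $C(t-s_k)^{-\zeta}\E|z^i_k|$ in absolute value. Also $\E|z^i_k|\le C\int_{s_{k-1}}^{s_k}\E e^i_s\,ds$. Letting $h\to0$ proves \eqref{eq:tr2}.

\emph{Step 2: backward coupling.} For $k=K,\dots,1$ we construct a vector $(U^i_k)_i$ whose conditional law given $\cF_{s_k}$ is $\bigotimes_iP_{s_k,t}(y^i_k,\cdot)$. Set $U^i_K=y^i_K$. Suppose $(U^i_{k+1})_i$ has been constructed. By the Chapman--Kolmogorov equation, its law given $\cF_{s_k}$ is $\bigotimes_iP_{s_k,t}(x^i_k,\cdot)$.

Let $R_k(x,\cdot)$ be the quantile function of $P_{s_k,t}(x,\cdot)$. We apply the conditional distribution functions to the $U^i_{k+1}$, using fresh independent uniform variables to split any atoms. This gives $U^i_{k+1}=R_k(x^i_k,V^i_k)$, where $(V^i_k)_i$ are i.i.d.\ uniform and independent of $\cF_{s_k}$. Then $U^i_k=R_k(y^i_k,V^i_k)$ has the required conditional law.

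At the end, $(U^i_1)_i$ has law $\bigotimes_iP_{0,t}(\xi^i,\cdot)$ given $\cF_0$. So the $U^i:=U^i_1$ are i.i.d.\ with law $\nu^j_t$. The quantile coupling is optimal on the line, so by \eqref{eq:kernel} the variables $D^i_k=|U^i_{k+1}-U^i_k|$ satisfy
\begin{equation}\label{eq:D}
\E[(D^i_k)^p\mid\cF_{s_k}]\le C(t-s_k)^{-\zeta}|z^i_k|^p .
\end{equation}

\emph{Step 3: summation.} Drop the index $i$. Let $I_k$ be the indicator that $N$ jumps in $(s_{k-1},s_k]$. The numbers $N_{s_k}$ with $I_k=1$ are distinct positive integers, so the sum of their inverse squares is less than $2$. H\"older's inequality gives
\[
|X^h_t-U|^p\le\Big(\sum_{k<K}D_k\Big)^p\le2K^{p-1}\sum_{k<K}(1-I_k)D_k^p+4\sum_{k<K}I_kN_{s_k}^2D_k^p .
\]
The weights are $\cF_{s_k}$-measurable, so \eqref{eq:D} applies to each term. For the first sum,
\[
K^{p-1}(1-I_k)|z_k|^p\le t^{p-1}\int_{s_{k-1}}^{s_k}e_s^p\,ds .
\]
For the second, if the interval contains exactly one jump, at time $s$, then $N_{s_k}=1+N_{s-}$ and $|z_k|\le e_s+O(h)$. The event of two or more jumps contributes $O(h^2)$. By the compensation formula,
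\[
\E[I_kN_{s_k}^2|z_k|^p]\le C\int_{s_{k-1}}^{s_k}\E[(1+N_s)^2e_s^p]\,ds+O(h^2).
\]
Since $\sum_{k<K}h^2(t-s_k)^{-\zeta}=O(h)$, we obtain \eqref{eq:tr1} for small $h$.
\end{proof}

\begin{proposition}\label{p:chaos}
For the feedback profile, and for every deviation of Player $1$ of either kind,
\begin{equation}\label{eq:chaos}
\sup_{t\le T}\E\,\cW_p^p(\mu^n_t,\hat\mu_t)\le Cr_n^p .
\end{equation}
Moreover $\sup_t|\E\varphi(\hat X^1_t)-\E\varphi(\hat Y_t)|\le Cr_n$ for every $1$-Lipschitz $\varphi$ and, in cases (b) and (c), for every Borel $\varphi$ with $|\varphi|\le1$.
\end{proposition}
\begin{proof}
By Lemma~\ref{l:stab}(2) it is enough to treat closed-loop deviations, which include the feedback profile itself. Write $\Delta_t=\cW_p(\mu^n_t,\hat\mu_t)$ and $\omega_j=|\hat\gamma-\gamma_j|$. The players who use the feedback satisfy the hypothesis of Proposition~\ref{p:transfer} with
\[
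e^i_s=C\big(\min\{\Delta_{s-},1\}+\omega_j(s,X^i_{s-})\big).
\]
So does $\hat Y$, with $e_s=C\omega_j(s,\hat Y_{s-})$.

For fixed $n$, the contributions of $\omega_j$ to \eqref{eq:tr1} and \eqref{eq:tr2} vanish as $j\to\infty$. In case (a) they are zero. In the other cases this follows by dominated convergence, once we know that $X^i_s$ and $\hat Y_s$ have densities for $s>0$. To check this, let $s'<s$. On $\{N^i_s=N^i_{s'}\}$, the process $X^i$ agrees on $[s',s]$ with the solution of a jump-free equation with volatility $\sigma$ and a bounded adapted drift. That solution has a density at time $s$, by Girsanov's theorem and \eqref{eq:gauss}. Now let $s'\uparrow s$. The same argument applies to $\hat Y$. In particular, \eqref{eq:tr1} for $\hat Y$ gives $\cW_p(\nu^j_t,\hat\mu_t)\to0$.

By \cite[Theorem 1]{FG}, the empirical measure of $n$ independent samples from a law on $\R$ with $q$-th moment at most $C$, where $q>p$ and $q\ne2p$, has expected $\cW_p^p$-distance at most $C'(n^{-1/2}+n^{-(q-p)/q})$ from that law. By \eqref{eq:mom} this applies to $\nu^j_t$, uniformly in $j$ and $t$. Removing Player $1$ from $\mu^n_t$ has a $\cW_p^p$-cost of at most $\frac1{n(n-1)}\sum_{i\ge2}|X^1_t-X^i_t|^p$, whose mean is at most $C/n$. We now average \eqref{eq:tr1} over $i\ge2$ and let $\iota\to0$ and $j\to\infty$:
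\[
\E\Delta_t^p\le Cr_n^p+C\int_0^t(t-s)^{-\zeta}\,\E\big[\bar N_s\min\{\Delta_s,1\}^p\big]ds,\qquad \bar N_s=\frac1{n-1}\sum_{i\ge2}(1+N^i_s)^2 .
\]
Since $\bar N_s\le\E\bar N_s+1+(\bar N_s-\E\bar N_s)^2$, the expectation in the integral is at most $C\,\E\Delta_s^p+C/n$. The singular Gronwall lemma yields \eqref{eq:chaos}.

Finally, apply \eqref{eq:tr2} to $\hat X^1$ and to $\hat Y$, let $j\to\infty$ and use \eqref{eq:chaos}. This proves the last assertion for $\varphi\in\mathcal T$. A bound valid for all continuous $|\varphi|\le1$ is a bound in total variation, so it extends to Borel functions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider a deviation in which Player $1$ uses the control $\eta$. Let $Y$ solve \eqref{eq:Y} with this control and with $(\xi^1,W^1,N^1)$. Lemma~\ref{l:stab}(1) and \eqref{eq:chaos} give $\sup_t\E|X^1_t-Y_t|\le Cr_n$. Since $f$ and $g$ are Lipschitz and $\hat\gamma$ is optimal,
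\[
J^{1,n}\ge J(\eta)-Cr_n\ge\hat J-Cr_n .
\]
It remains to show that $\hat J^{1,n}\le\hat J+Cr_n$. By \eqref{eq:chaos}, replacing $\hat\mu^n$ by $\hat\mu$ in $f$ and $g$ changes $\hat J^{1,n}$ by at most $Cr_n$. The function $g(\cdot,\hat\mu_T)$ is Lipschitz. The function $x\mapsto f(t,x,\hat\mu_t,\hat\gamma(t,x))$ is uniformly Lipschitz in case (a). In cases (b) and (c) it is the sum of the $L$-Lipschitz function $f(t,\cdot,\hat\mu_t,\bar a)$, for a fixed $\bar a\in A$, and a uniformly bounded Borel function. The last assertion of Proposition~\ref{p:chaos} therefore gives $|\hat J^{1,n}-\hat J|\le Cr_n$.
\end{proof}

\section{Sharpness of the H\"older threshold}\label{s:sharp}

This section proves Theorem~\ref{thm:sharp}. Fix $p\in(1,2]$ and $\theta=\theta_p$, so that
\begin{equation}\label{eq:crit}
1+1/\theta=p\,(1/\theta-1).
\end{equation}

\subsection{The dynamics.}
Take $T=1$, $A=[-1,2]$, $\sigma=1$, $\beta=a$ and $\chi=\frac12(\delta_{-2}+\delta_0)$. The intensity is a constant $\lambda\ge1$, to be fixed later. Define $\Phi(x)=x$ for $x\le-1$ and
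\[
\Phi(l+u)=l+1+\sgn(u)\min\{|u|+|u|^\theta,\tfrac12\},\qquad l=0,1,2,\dots,\quad|u|\le\tfrac12,
\]
and interpolate linearly on $[-1,-\frac12]$. Then $\Phi$ is continuous and nondecreasing, and $\hat\gamma(x)=\Phi(x)-x$ is $\theta$-H\"older with values in $[0,\frac32]$. For a continuous path $w$ with $w_0=0$, consider
\begin{equation}\label{eq:path}
Y_t=\xi+w_t-\lambda\int_0^t\hat\gamma(Y_s)\,ds+\int_0^t\hat\gamma(Y_{s-})\,dN_s .
\end{equation}
A solution exists by Peano's theorem. Jumps preserve order, and $-(\hat\gamma(x)-\hat\gamma(y))\le x-y$ for $x\ge y$. Gronwall's lemma therefore gives uniqueness and the following \emph{comparison principle}: adding to $w$ the integral of a bounded nonnegative function can only increase $Y$.

From now on $Y$ is the solution for $w=W$, and $\hat\mu_t$ is the law of $Y_t$. The drift of the game is
\[
b(t,\mu)=\min\{\cW_p(\mu,\hat\mu_t),1\}.
\]
We show that this drift amplifies the initial sampling error through a sequence of time scales.

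\begin{notation}
For $k\ge2$ let $\tau=\tau_k=4^{-k}$, $h=h_k=\sqrt{\tau_k/k}$ and $I_k=[\tau_k,2\tau_k]$, so that $I_{k-1}=[4\tau,8\tau]$. The words ``$k$ large'' allow a dependence on $\lambda$. The event $\mathcal G_k=\{\sup_{s\le8\tau}|W_s|\le1/16\}$ has $P(\mathcal G_k^c)\le2\exp(-c4^k)$. On $\mathcal G_k$, for $k$ large, the continuous part of $Y$ oscillates by less than $1/4$ on $[0,8\tau]$.
\end{notation}

The first lemma shows that there is very little mass near the point $k$. The second shows that a small push moves much more mass than that across it.

\begin{lemma}\label{l:gap}
There is $C_0\ge1$, depending only on $\theta$, such that for $k$ large and $t\in I_{k-1}$
\[
P(|Y_t-k|\le2h)\le(C_0\lambda h^{1+1/\theta})^k .
\]
\end{lemma}
\begin{proof}
The right side is $e^{-O(k^2)}$, so we may discard $\mathcal G_k^c$. Work on $\mathcal G_k\cap\{|Y_t-k|\le2h\}$. A path starting from $-2$ stays below $-1$, so $\xi=0$, and then $Y>-1/4$ on $[0,t]$.

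A jump starting at distance at least $1/4$ from $\mathbb Z$ lands in $\mathbb Z+\frac12$. If one jump landed in $\mathbb Z+\frac12$, so would all later ones, and $Y_t$ would be at distance more than $1/4$ from $\mathbb Z$. This is excluded. Hence every jump starts within $1/4$ of an integer and lands at distance less than $1/2$ from the next integer. By induction the $l$-th jump, at time $T_l$, starts within $1/4$ of $l-1$, and $N_t=k$.

Put $T_0=0$, $T_{k+1}=t$, $s_l=T_{l+1}-T_l$, $v_l=Y_{T_l-}-(l-1)$ and $\Delta_l=Y_{T_{l+1}-}-Y_{T_l}$. For $1\le l\le k$ we have $|v_l|+|v_l|^\theta=|Y_{T_l}-l|\le|v_{l+1}|+|\Delta_l|$. Summing over $l$,
\begin{equation}\label{eq:sum}
\sum_{l=1}^k|v_l|^\theta\le2h+\sum_{l=1}^k|\Delta_l| .
\end{equation}
Given $\xi=0$ and the jump times, \eqref{eq:gauss} bounds the density of $(v_1,\dots,v_{k+1})$ by
\[
\prod_{l=0}^kCs_l^{-1/2}\exp\big(-\Delta_l^2/(Cs_l)\big).
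\]
Here $C$ does not depend on $\lambda$. Indeed, once $8\tau\le(2\lambda)^{-2}$, Brownian scaling reduces the bound to times at most $1$ and drifts bounded by $1$.

Now $\Delta^2/(Cs)\ge|\Delta|/h-Cs/(4h^2)$ and $\sum_ls_l\le8kh^2$. So where \eqref{eq:sum} holds, the density is at most $C^k\exp(-\sum_{l=1}^k|v_l|^\theta/h)\prod_ls_l^{-1/2}$. Its integral over $\R^k\times[-2h,2h]$ is at most $C^kh^{1+k/\theta}\prod_ls_l^{-1/2}$. On $\{N_t=k\}$ the jump times have density at most $\lambda^k$, and
\[
\int_{0<T_1<\dots<T_k<t}\ \prod_{l=0}^ks_l^{-1/2}\,dT_1\cdots dT_k=\frac{\pi^{(k+1)/2}\,t^{(k-1)/2}}{\Gamma((k+1)/2)}\le C^kh^{k-1}.
\]
Multiplying these bounds proves the lemma.
\end{proof}

\begin{lemma}\label{l:push}
For $d\in[0,1]$ let $Y^{k,d}$ solve \eqref{eq:path} with $w_t=W_t+d\int_0^t\mathbf 1_{I_k}(s)\,ds$. There is an absolute constant $c_0>0$ such that, for $k$ large and all $t\in I_{k-1}$ and $d\in[0,1]$,
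\[
P(Y^{k,d}_t>k+2h)-P(Y_t>k+2h)\ge c_0\,d\,2^{-k}(\lambda h^2)^k .
\]
\end{lemma}
\begin{proof}
Let $e(s)=\tau^{-1/2}\int_0^s\mathbf 1_{I_k}$ and $\Xi=(W_{2\tau}-W_\tau)/\sqrt\tau$. The process $W^\perp=W-\Xi e$ is independent of the standard Gaussian variable $\Xi$. Let $Y^{[z]}$ solve \eqref{eq:path} with $w=W^\perp+ze$, and put $U(z)=P(Y^{[z]}_t>k+2h)$. By comparison, $Y^{[z]}$ and $U(z)$ are nondecreasing in $z$. With $\delta=d\sqrt\tau=d2^{-k}\le1$, the difference to be estimated is
\[
\E[U(\Xi+\delta)-U(\Xi)]\ge c\int_{-4}^3\big(U(z+\delta)-U(z)\big)dz\ge c\,\delta\,\big(U(3)-U(-3)\big).
\]
Consider the event on which $\xi=0$, $\sup_{s\le8\tau}|W^\perp_s|\le\sqrt\tau$, $N_{2\tau}=0$ and $N_t=k$. By independence and scaling, for $k$ large its probability is at least $c(\lambda\tau)^k/k!\ge c(\lambda h^2)^k$.

Take $k$ so large that $12\lambda\tau\le\sqrt\tau$ and $4\sqrt\tau\le\tau^{\theta/2}\le\frac12$. On this event $Y^{[3]}\ge\sqrt\tau$ just before the first jump. A jump from a point at least $l+\sqrt\tau$ lands at a point at least $l+1+4\sqrt\tau$. After that the path moves by at most $3\sqrt\tau$ until the next jump, or until time $t$. By induction $Y^{[3]}_t\ge k+\sqrt\tau>k+2h$. Symmetrically, $Y^{[-3]}_t\le k-\sqrt\tau$. Hence $U(3)-U(-3)\ge c(\lambda h^2)^k$.
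\end{proof}

\subsection{Failure of the approximation.}

\begin{proposition}\label{p:fail}
For a suitable $\lambda$ there is $c_1>0$ with the following property. For all large $n$, every solution of \eqref{eq:X} in which Players $2,\dots,n$ use the feedback $\hat\gamma$ satisfies $\E\int_0^1b(t,\mu^n_t)\,dt\ge c_1$.
\end{proposition}
\begin{proof}
\emph{Step 1: the parameters.} Set
\[
d_k=(4C_0h_k^{1/\theta-1})^k,\qquad m_k=c_0d_k2^{-k}(\lambda h_k^2)^k=c_0(2C_0\lambda h_k^{1+1/\theta})^k .
\]
Both $\log(1/d_k)$ and $\log(1/m_k)$ are of order $k^2$, and the bound of Lemma~\ref{l:gap} is $o(m_k)$. By \eqref{eq:crit},
\[
m_k=c_0\big(2C_0\lambda(4C_0)^{-p}\big)^kd_k^p .
\]
From $h_{k-1}\le3h_k$ and $h_k\ge4^{-k}$ we get $d_{k-1}\le12^{k(1/\theta-1)}d_k$. Since $C_0$ does not depend on $\lambda$, we can fix $\lambda$ so that, for $k$ large,
\begin{equation}\label{eq:gain}
m_k\ge32^kd_{k-1}^p,\qquad\text{and hence}\qquad h_k^p\,m_k/4\ge d_{k-1}^p .
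\end{equation}
Let $k_0$ be a large integer, independent of $n$. Let $K=K(n)$ be the least $k>k_0$ with $d_k^p\le n^{-1/2}$. Then $K\to\infty$ and $\log n=O(K^2)$. For large $n$, \eqref{eq:gain} gives $\sqrt n\,m_k\ge32^k$ whenever $k_0<k\le K$.

\emph{Step 2: sampling errors.} Let $Y^{i,k}$ be the copy of $Y^{k,d_k}$ driven by $(\xi^i,W^i,N^i)$. Divide $I_{k-1}$ into at most $m_k^{-2}$ intervals of length at most $m_k^2$, and let $[t,t']$ be one of them. The probability that $Y$ or $Y^{k,d_k}$ moves by more than $h$ during $[t,t']$ is $O(m_k^2/h^2)=o(m_k)$. By Lemmas~\ref{l:push} and~\ref{l:gap}, for $k$ large,
\begin{align*}
P\Big(\inf_{[t,t']}Y^{k,d_k}>k+h\Big)&\ge P(Y^{k,d_k}_t>k+2h)-o(m_k)\\
&\ge P(Y_t>k-2h)+m_k-o(m_k)\ \ge\ \sup_{s\in[t,t']}\hat\mu_s((k,\infty))+\frac{m_k}2 .
\end{align*}
Apply Hoeffding's inequality, with deviation $m_k/8$, to the $n-1$ independent copies of this event, and take a union bound over the intervals. As $1/n\le m_k/8$, we find for $k_0<k\le K$ that the event
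\[
E_k=\Big\{\tfrac1n\#\{i\ge2:Y^{i,k}_s>k+h_k\}\ge\hat\mu_s((k,\infty))+\tfrac{m_k}4\ \text{ for all }s\in I_{k-1}\Big\}
\]
satisfies $P(E_k^c)\le m_k^{-2}\exp(-nm_k^2/64)\le m_k^{-2}\exp(-32^{2k}/64)$. The last bound is summable in $k$. Let $3c_*$ be the probability that a standard Gaussian variable exceeds $4$, and choose $k_0$ so large that the sum over $k>k_0$ is at most $c_*$.

\emph{Step 3: the initial error.} Let $E$ be the event that at least $n/2+2\sqrt n$ of the Players $2,\dots,n$ start at $0$ and that $\mathcal G_K$ holds for every $W^i$. By the central limit theorem and $\log n=O(K^2)$, we have $P(E)\to3c_*$. Let $s\in I_K$. On $E$, the comparison principle gives $\mu^n_s((-\frac14,\infty))\ge\frac12+2n^{-1/2}$. On the other hand, for large $n$,
\[
\hat\mu_s((-\tfrac54,\infty))\le\tfrac12+P(\mathcal G_K^c)\le\tfrac12+n^{-1/2}.
\]
Every coupling of $\mu^n_s$ and $\hat\mu_s$ must therefore move a mass $n^{-1/2}$ by a distance at least $1$. So $b(s,\mu^n_s)\ge d_K$ on $I_K$.

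\emph{Step 4: amplification.} Let $k_0<k\le K$. Suppose that $E_k$ holds and that $b(s,\mu^n_s)\ge d_k$ on $I_k$. Since $b\ge0$, the comparison principle gives $X^i\ge Y^{i,k}$ for all $i\ge2$. So for $s\in I_{k-1}$, every coupling of $\mu^n_s$ and $\hat\mu_s$ moves a mass $m_k/4$ by a distance at least $h_k$. By \eqref{eq:gain}, $b(s,\mu^n_s)\ge d_{k-1}$ on $I_{k-1}$.

By downward induction, $b(s,\mu^n_s)\ge d_{k_0}$ on $I_{k_0}$ on the event $E\cap\bigcap_{k_0<k\le K}E_k$. For large $n$ this event has probability at least $c_*$. Take $c_1=c_*d_{k_0}\tau_{k_0}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $\ell(x,a)\in[0,3]$ be the Euclidean distance from $(x,a)\in\R\times A$ to the graph of $\hat\gamma$. Take $g=0$ and
\[
f(t,x,\mu,a)=\ell(x,a)\big(1-\Lambda\,b(t,\mu)\big),\qquad\Lambda=8/c_1 .
\]
Assumption~\ref{a:data} holds. Along the flow $\hat\mu$ we have $b=0$ and $f=\ell\ge0$, with $f=0$ only for $a=\hat\gamma(x)$. So $\hat\gamma$ is a Markovian solution of $G_\infty$, with $\hat Y=Y$, and it is even the unique best response to $\hat\mu$. Also $\hat J^{1,n}=0$.

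Let Player $1$ use the constant control $-1$, for which $\ell\ge1$. For large $n$ we have $\E\int_0^1b(t,\mu^n_t)\,dt\ge c_1/2$. For the closed-loop deviation this follows from Proposition~\ref{p:fail}. For the open-loop deviation it follows from the same proposition applied to $\hat X$, together with Lemma~\ref{l:stab}(2). Hence $J^{1,n}\le3-\Lambda c_1/2=-1$.
\end{proof}

\begin{remark}\label{r:deg}
If $\sigma$ may vanish, no H\"older exponent $\theta\in(0,1)$ suffices, whatever $p\in[1,2]$. Keep $\chi$ and $T=1$, and take $\sigma=0$, $\lambda=1$, $\beta=a$, $A=[-1,1]$, $b=\min\{\cW_p(\mu,\chi),1\}$ and $\hat\gamma(x)=-\min\{x^+,1\}^\theta$. Then $\hat Y\equiv\xi$ solves the limit equation, with $\hat\mu_t=\chi$. For odd $n$ we always have $\mu^n_t\ne\chi$, so $b>0$. A player who starts at $0$ and uses $\hat\gamma$ thus satisfies $X_t\ge((1-\theta)t)^{1/(1-\theta)}$ until her first jump. It follows that $\E\int_0^1b\,dt$ is bounded below along odd $n$, for every solution of the system. With costs built as above, the constant control $1$ gains at least $1$ for large odd $n$.

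With the same $b$, $\chi$ and $A$, now take $\sigma=\beta=0$, $\hat\gamma(x)=\min\{x^+,1\}$, $f=\mathbf 1_{\{a>0\}}$ and $g=0$. For odd $n$ the constant control $0$ gains $1/2$. So some regularity of $f$ in the action is needed already in case (a).
\end{remark}

\begin{remark}\label{r:rate}
The power of $n$ in $r_n$ is optimal in each of the cases (a), (b) and (c). Take $\sigma=1$, $b=\beta=g=0$, $A=[0,1]$ and $f=-a\min\{\cW_p(\mu,\hat\mu_t),1\}$, where $\hat\mu_t$ is the law of $\xi+W_t$. Then $\hat\gamma=0$ is a Markovian solution, and the constant control $1$ gains $\E\int_0^T\min\{\cW_p(\mu^n_t,\hat\mu_t),1\}\,dt$.

For the two-point law $\chi$, the argument of Step 3 above applies to all $t\le c/\log n$, and the gain is at least $cn^{-1/(2p)}/\log n$. Next let $\chi((x,\infty))=x^{-q'}$ for $x\ge1$, with any $q'>q$. At each time $t$, with probability bounded below, no state exceeds $n^{1/q'}$, whereas $\hat\mu_t((2n^{1/q'},\infty))\ge c/n$. The gain is then at least $cn^{-(q'-p)/(pq')}$.
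\end{remark}

\end{document}
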